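# Nonconvex TV^q-Models in Limited-Angle Tomography: An Exponential Law for the Critical Aperture of Generic Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

The role of the exponent $q$ in TV$^q$-regularization is studied for planar tomography with ray directions confined to a small interval of half-width $\varepsilon$. The model is posed in function space, with the jump energy $\int|u^+-u^-|^q$ as regularizer, a least-squares data term and bounded grey values. All results concern global minimizers. For every polygonal image with no edge parallel to the central ray, the reconstruction converges at a Hölder rate in the noise level if $q\log(1/\varepsilon)\le c$. If the image also has an asymmetric tip with grey values strictly inside the bounds, and $q\log(1/\varepsilon)\ge C$, then the worst-case convergence is at best logarithmic, whatever the regularization parameter. The constants depend only on the image. For polygonal inclusions in general position with such grey values, the smallest aperture at which the model is Hölder stable is therefore $\exp(-\Theta(1/q))$.

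## 1 Introduction

Replacing the $\ell_1$-norm by $\sum_i|v_i|^q$ with $q<1$ lowers the number of measurements from which a sparse vector can be recovered [3]. For random measurements the size of this gain is known. The logarithmic term in the sample complexity acquires a factor of order $q$ [4], and no more can be gained [9]. In finite dimensions, a small $q$ also compensates for poorly conditioned measurements [8].

In imaging the same device is applied to the gradient. Hintermüller and Wu [12] analyzed the resulting TV$^q$-model and gave a superlinearly convergent solver. Their experiments show better contrast as $q$ decreases and an almost perfect tomographic reconstruction. They leave the advantage over convex total variation as an empirical observation, and they point out that the formulation in $H^1_0$ is not weakly lower semicontinuous. The function-space version that retains the nonconvexity is the jump energy $\int_{J_u}|u^+-u^-|^q$ on piecewise constant images [11]. What a smaller $q$ buys in an ill-posed imaging problem has remained unclear.

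Limited-angle tomography is a natural place to ask this. Its singular values decay exponentially [5, 15], and edges that are not tangent to a measured ray are microlocally invisible [16]. Nonconvex penalties are used successfully for incomplete tomographic data [18, 19]. The Potts model ($q=0$) is known to be a convergent regularization method [17]. For total variation, exact recovery of the edge structure is known under a source condition [6]. A shape known in advance to be a polygon can be computed from finitely many moments [14], but a variational model has no such knowledge. We know of no earlier result that relates the rate of convergence to $q$ and the aperture.

This paper finds that relation. Let the rays make angles less than $\varepsilon$ with the vertical, with $\varepsilon$ small, and let $\delta$ be the noise level. Let the true image be polygonal without vertical edges; some curved edges are allowed as well, see (A) below. Then the worst-case $L^1$-error of global minimizers is

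$$
\begin{aligned}
&\le C_\varepsilon\,\delta^{\gamma} &&\text{for a suitable parameter,} &&\text{if } q\log(1/\varepsilon)\le c_1,\\
&\ge c_\varepsilon\,(\log(1/\delta))^{-4} &&\text{for every parameter,} &&\text{if } q\log(1/\varepsilon)\ge C_1 .
\end{aligned}
$$

The second line needs one asymmetric tip, see (B). The numbers $\gamma,c_1,C_1>0$ depend only on the image. Thus every fixed $q>0$ eventually fails as the aperture closes, but the critical aperture is exponentially small in $1/q$. The failure is due to the regularizer, since a smaller $q$ succeeds on the same data.

Both bounds reflect one mechanism. A corner can be displaced without changing the data if faint layers of contrast $\varepsilon^{c}$ are added far along the rays. These layers cost $\varepsilon^{cq}$, which is small precisely when $q\log(1/\varepsilon)$ is large.

Several tools are classical. Moments along lines were extracted from restricted Radon data by Strichartz [20]; see also [2]. The interpolation in Section 3 is in the spirit of Prony's method, the Chebyshev–Markov–Stieltjes inequalities and super-resolution [7]. The rate follows from a variational inequality as in [13], and Section 4 uses an atomic decomposition in the manner of [10].

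Section 2 introduces the model and two auxiliary estimates. Section 3 proves the Hölder rate. Section 4 constructs an almost invisible piecewise constant competitor and derives the logarithmic bound and the law for the critical aperture. Section 5 concludes.

## 2 TV^q variational model for limited-angle data

Let $\Omega$ be the open unit disc. For $|\theta|\le\pi/2$ put $d_\theta=(\sin\theta,\cos\theta)$, $n_\theta=(\cos\theta,-\sin\theta)$ and $\ell(\theta,p)=pn_\theta+\mathbb Rd_\theta$. The data operator is
$$Kv(\theta,p)=\int_{\ell(\theta,p)}v,\qquad |\theta|<\varepsilon,$$
and $\|\cdot\|$ is the norm of $L^2((-\varepsilon,\varepsilon)\times\mathbb R)$. By the Fourier slice theorem [15],
$$
\|Kv\|^2=\frac1{2\pi}\int_{\mathcal C}|\hat v(\xi)|^2\frac{d\xi}{|\xi|},\qquad \mathcal C=\{|\xi_2|<|\xi_1|\tan\varepsilon\}. \tag{1}
$$

Let $U=\{u\in BV(\mathbb R^2):|u|\le1,\ u=0\text{ outside }\Omega\}$. For $0\le q<1$ set
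$$TV^q(u)=\int_{J_u}|u^+-u^-|^q\,d\mathcal H^1$$
if $Du$ is concentrated on the jump set $J_u$, and $TV^q(u)=\infty$ otherwise. Set $TV^1(u)=|Du|(\mathbb R^2)$. On pixel images, the TV$^q$-term of [12] agrees with this functional up to normalization and an anisotropy factor between $1/2$ and $1$. For $\alpha>0$ and data $z$ we consider
$$
\min_{u\in U}\ \alpha\,TV^q(u)+\tfrac12\|Ku-z\|^2 . \tag{2}
$$

The functional $TV^q$ is subadditive. It is also lower semicontinuous under $L^1$-convergence of uniformly bounded functions supported in a fixed ball. This is Ambrosio's SBV theorem; see [1, Theorems 4.7–4.8] and [11, Section 3].

**Theorem 2.1** (Existence of solution)**.** *Problem (2) has a minimizer for every $q\in[0,1]$.*

*Proof.* On $U$ we have $|Du|(\mathbb R^2)\le2TV^q(u)$. A minimizing sequence therefore has a subsequence converging in $L^1$, hence in $L^2$. The data term is continuous along it and $TV^q$ is lower semicontinuous. □

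The true image $u^\dagger\in U$ satisfies the following assumption throughout.

**(A)** There is a finite, nonempty union $\Gamma$ of *edges* such that $u^\dagger$ is constant on each component of $\mathbb R^2\setminus\Gamma$ and has different values on the two sides of each edge. Each edge is the graph of a convex or concave Lipschitz function of $x_1$ over a compact interval. Two edges meet only at common endpoints, and there they have distinct half-tangents.

The endpoints are called *vertices*. Every polygonal image without vertical edges satisfies (A), and for small $\varepsilon$ all its edges are invisible. Let $a\in(0,2]$ be the smallest jump of $u^\dagger$, and let $m$ be twice the number of edges. In each direction, almost every line crosses $\Gamma$ at most $m$ times.

Constants $c,C$ depend only on $u^\dagger$, while $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. None depends on $q$.

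If $q<1$ and $TV^q(u)<\infty$, then in each direction the restriction of $u$ to almost every line $\ell$ is a pure jump function. Let $b_j$ be its jumps and put $V(u,\ell)=\sum_j|b_j|^q$. The slicing theorem and the area formula [1, Section 3.11] give
$$
\int V(u,\ell(\theta,p))\,dp=\int_{J_u}|u^+-u^-|^q\,|\nu\cdot d_\theta|\,d\mathcal H^1,
\qquad
\iint V\,dp\,d\theta=2\,TV^q(u), \tag{3}
$$
where $\nu$ is the normal to $J_u$ and $\theta$ ranges over all directions. The same formulas hold for the jumps in a Borel subset of $J_u$. For $q=1$, $V$ denotes the total variation along $\ell$, and the second formula remains true.

Let $N_\lambda=\{\operatorname{dist}(\cdot,\Gamma)\le\lambda\}$. The components of $\ell\setminus\Gamma$ are the *chords* of $\ell$. Let $\mathcal S_\lambda$ be the set of lines that have a chord contained in $N_{2\lambda}$.

**Lemma 2.2.** *There is $\theta_0\in(0,1/4]$ such that the following holds for $0<\lambda\le2$.*

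1. *If $|\theta|\le2\theta_0$, then $\nu\cdot d_\theta>0$ for the upward normals of $\Gamma$, and each line $\ell(\theta,p)$ meets $N_\lambda$ in a set of length at most $C\lambda$. In particular $|N_\lambda|\le C\lambda$.*
2. *For every $\theta$, the set $\{p:\ell(\theta,p)\in\mathcal S_\lambda\}$ has measure at most $C\lambda$.*

*Proof.* (Proof of 1.) Extend the function $g$ defining an edge to a Lipschitz function on $\mathbb R$. Within distance $\lambda$ of the edge we have $|x_2-g(x_1)|\le C\lambda$. Along a nearly vertical line, $x_2-g(x_1)$ increases at rate at least $1/2$.

(Proof of 2.) Since half-tangents are distinct, a point within $2\lambda$ of two different edges is within $C\lambda$ of a vertex. The lines passing that close to a vertex have measure at most $C\lambda$.

On any other line, a chord contained in $N_{2\lambda}$ stays within $2\lambda$ of a single edge, by connectedness, and both its endpoints lie on that edge. Suppose the edge is convex; the concave case is symmetric. Between the endpoints the edge lies at most $C\lambda$ below the line, and elsewhere it lies on or above the line. So the line is within $C\lambda$ of one of the two supporting lines of the edge with direction $d_\theta$. □

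**Lemma 2.3.** *If $|v|\le2$ and $v=0$ outside $\Omega$, then $\|K(x^\beta v)\|\le C_{\beta,\varepsilon}\|Kv\|^{1/2}$ for every multi-index $\beta$.*

*Proof.* Put $F=(1+|\xi|^2)^{-1/4}\hat v$. Then $\|F\|_{H^k(\mathbb R^2)}\le C_k$ for every $k$, and $\|F\|_{L^2(\mathcal C)}\le C\|Kv\|$ by (1). Interpolation on the two sectors of $\mathcal C$ gives $\|F\|_{H^k(\mathcal C)}\le C_{k,\varepsilon}\|Kv\|^{1/2}$. Moreover,
$$|\partial^\beta\hat v|\le C_\beta(1+|\xi|^2)^{1/4}\sum_{|\beta'|\le|\beta|}|\partial^{\beta'}F|.$$
Insert this in (1). For $|\xi|\ge1$ use the $L^2$-bounds on the derivatives of $F$. For $|\xi|\le1$ use the embedding $H^2\subset L^\infty$ and the integrability of $1/|\xi|$. □

## 3 Hölder convergence for small q

### 3.1 Excess energy along lines

Fix $u\in U$ with $TV^q(u)<\infty$, and put $v=u-u^\dagger$. For $0<\lambda\le2$ define
$$
A_\lambda=\{\lambda<\operatorname{dist}(\cdot,\Gamma)<2\lambda\},\qquad E(\lambda)=\int_{A_\lambda}|v|,\qquad f(\ell)=\frac1\lambda\int_{\ell\cap A_\lambda}|v|.
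$$
Then $\int f\,dp=E(\lambda)/\lambda$ in each direction. The *excess* of a line is
$$
e(\ell)=V(u,\ell)-V(u^\dagger,\ell)+C_0\big(f(\ell)+\chi_{\mathcal S_\lambda}(\ell)\big),
$$
with $C_0$ chosen below. Since $V(u^\dagger,\ell)\le2m$, we have $V(u,\ell)\le e(\ell)+2m$. A line is *clean* if $e(\ell)\le a/16$. A jump $b$ of $u$ is *small* if $|b|^q\le a/8$, and *large* otherwise.

**Lemma 3.1.** *If $C_0$ is large enough, the following holds for almost every line of each direction.*

1. *For all $q\in[0,1]$ we have $e(\ell)\ge0$.*
2. *If $q\le1/2$ and $\ell$ is clean, then $\sum_{\rm small}|b_j|^q\le2e(\ell)$, and any two large jumps on $\ell$ are at least $\lambda/2$ apart.*

*Proof.* For large $C_0$ we have $e(\ell)\ge1$ whenever $\ell\in\mathcal S_\lambda$ or $f(\ell)>a/8$. If $\ell$ misses $\Gamma$, then $e(\ell)\ge V(u,\ell)$ and both claims are immediate.

For any other line let $I_0,\dots,I_k$ be its chords in order, and let $u^\dagger_i$ be the value of $u^\dagger$ on $I_i$. On each chord the distance to $\Gamma$ runs from $0$ to beyond $2\lambda$, so $|I_i\cap A_\lambda|\ge\lambda$. Hence there are continuity points $s_i\in I_i$ with $\sum_i|v(s_i)|\le f(\ell)\le a/8$.

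Put $\Delta_i=u(s_i)-u(s_{i-1})$, so that $|\Delta_i|\ge7a/8$. The functions $t\mapsto t^q$ are uniformly Lipschitz on $[7a/8,\infty)$. Therefore
$$\sum_i|\Delta_i|^q\ge V(u^\dagger,\ell)-Cf(\ell).$$
This proves the first claim for $q=1$.

For $q<1$, select a largest jump $b^*$ in each interval $(s_{i-1},s_i)$ and call it *principal*. If $b_j$ are the other jumps in that interval, concavity gives
$$|\Delta_i|^q\le|b^*|^q+q|b^*|^{q-1}\sum_j|b_j|\le|b^*|^q+q\sum_j|b_j|^q .$$
Let $\Sigma$ be the sum of $|b_j|^q$ over all non-principal jumps on $\ell$. We obtain $e(\ell)\ge(1-q)\Sigma\ge0$.

Now let $q\le1/2$ and let $\ell$ be clean. Then $\Sigma\le2e(\ell)\le a/8$. So the non-principal jumps are small, and their absolute values sum to at most $a/8$. Each principal jump has size at least $3a/4$ and is therefore large.

Let $t<s_i<t'$ be the positions of two consecutive principal jumps. On $I_i\setminus[t,t']$ the function $u$ is within $a/4$ of $u^\dagger_{i-1}$ or $u^\dagger_{i+1}$, so $|v|\ge3a/4$ there. Hence $\frac{3a}4(\lambda-(t'-t))\le\lambda f(\ell)\le\frac{a\lambda}8$, which gives $t'-t\ge\lambda/2$. □

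Integrating $e\ge0$ with (3) yields, for all $q\in[0,1]$,
$$
TV^q(u^\dagger)-TV^q(u)\le C\big(\lambda+E(\lambda)/\lambda\big). \tag{4}
$$
The choice $\lambda=\frac12\|v\|_{L^1}^{1/2}$ gives
$$
TV^q(u^\dagger)-TV^q(u)\le C\|u-u^\dagger\|_{L^1}^{1/2}. \tag{5}
$$

Let $\mu$ be the measure $|u^+-u^-|^q\mathcal H^1$ restricted to the small jumps of $u$. The next lemma shows that the excess cannot concentrate on the measured directions. This is what makes the final condition on $q$ logarithmic in $\varepsilon$.

**Lemma 3.2.** *Let $q\le1/2$, and assume that*
$$
TV^q(u)-TV^q(u^\dagger)\le\lambda,\qquad E(\lambda)\le\lambda^2. \tag{6}
$$
*Then $\mu(\mathbb R^2)\le C\lambda$, and $\int e(\ell(\theta,p))\,dp\le C\lambda$ for every $|\theta|\le\theta_0$.*

*Proof.* Put $G(\theta)=\int(V(u,\ell)-V(u^\dagger,\ell))\,dp$. By (6) and Lemmas 2.2 and 3.1,
$$0\le\int e\,dp\le G(\theta)+C\lambda$$
in every direction. By (3), $\int G\,d\theta\le2\lambda$. It follows that $\int|G|\,d\theta\le C\lambda$ and $\iint e\le C\lambda$.

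On a clean line, $\sum_{\rm small}|b_j|^q\le2e$. On any other line this sum is at most $e+2m\le Ce$. So (3) gives $\mu(\mathbb R^2)\le C\lambda$.

Finally, $2\cos\phi\;d_\theta=d_{\theta+\phi}+d_{\theta-\phi}$. By (3), the contribution of $u$ to $G$ is a sublinear function of $d_\theta$. By Lemma 2.2, the contribution of $u^\dagger$ is linear in $d_\theta$ for $|\theta|\le2\theta_0$. Hence
$$2\cos\phi\;G(\theta)\le G(\theta+\phi)+G(\theta-\phi)\qquad(|\theta|,|\phi|\le\theta_0).$$
Integration over $\phi\in(0,\theta_0)$ gives $G(\theta)\le C\lambda$. □

### 3.2 Halving the scale

We now use the data to pass from scale $\lambda$ to scale $\lambda/2$.

**Lemma 3.3.** *There are an integer $M$ and a constant $c_1>0$, depending only on $u^\dagger$, with the following property. Let $\varepsilon\le\theta_0$ and $q\log(1/\varepsilon)\le c_1$. If (6) holds and $\|Kv\|\le c_\varepsilon\lambda^{2M+4}$ with $c_\varepsilon$ small enough, then*
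$$E(\lambda/2)\le\lambda^2/4\qquad\text{and}\qquad\|v\|_{L^1}\le C\lambda .$$

*Proof.* We take $c_1\le1/6$, so that $q\le1/6$ and Lemma 3.2 applies. A bar denotes the mean over $\theta\in(-\varepsilon,\varepsilon)$, taken over the lines through a given point $x$.

*Step 1: the exceptional set.* The *nodes* of a line are its crossings with $\Gamma$ and the positions of the large jumps of $u$. Their number is at most $m+(8/a)(e+2m)$. Call a line *crowded* if it has more than $M$ nodes. For large $M$, Lemma 3.2 shows that the crowded lines of each measured direction have measure at most $C\lambda/M$.

Put $\rho=\lambda/M^2$. Call $x\in\ell$ *pinched* if it lies between two large jumps that are less than $\rho$ apart. A clean line has no pinched points. The other lines of a measured direction have measure at most $C\lambda$. If such a line is not crowded, its pinched points have total length at most $M\rho$.

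Let $\mathcal E$ be the set of $x\in\Omega$ such that, for more than half of the measured directions, the line through $x$ is crowded or $x$ is pinched. By Fubini's theorem and Lemma 2.2,
$$
|\mathcal E\cap A_{\lambda/2}|\le C\Big(\frac\lambda M\,\lambda+\lambda M\rho\Big)\le\frac{C\lambda^2}M,\qquad|\mathcal E|\le C\lambda,
$$
with $C$ independent of $M$ and $\varepsilon$. Fix $M$ so that the first bound is at most $\lambda^2/16$. Since $|v|\le2$, both claims follow once we show
$$
\int_{D}|v|\le\lambda^2/8,\qquad D=\Omega\setminus(\mathcal E\cup N_{\lambda/2}). \tag{7}
$$

*Step 2: recovery of $v(x)$ from one line.* Let $x\in D$, and consider a line $\ell$ through $x$ that is not crowded and on which $x$ is not pinched. Parametrize it by arc length $t$, with $t=0$ at $x$. For almost every $(x,\theta)$ the slicing theorem applies to $\ell$, and $t=0$ is not a jump.

The gap between nodes that contains $0$ has length at least $\rho$. Indeed, either both its ends are large jumps and $x$ is not pinched, or one end is infinite or lies on $\Gamma$, at distance more than $\lambda/2$.

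Let $P$ be the polynomial of least degree that equals $1$ at the negative nodes and $0$ at the positive ones. Its degree is less than $M$. If $P$ is not constant, Rolle's theorem places all zeros of $P'$ between nodes of the same sign. So $0\le P\le1$ on the gap. Consequently $P(t)=\sum_{k<M}\pi_k(t/\rho)^k$ with $|\pi_k|\le C$.

List the jumps of $u$ and the negatives of the jumps of $u^\dagger$ as $b_j$, at positions $t_j$. Then $v(x)=\sum_{t_j<0}b_j$ and $\sum_jb_jP(t_j)=-\int vP'\,dt$. Subtracting, all terms at nodes cancel:
$$
v(x)=-\int vP'\,dt+\sum_{\rm small}b_j\big(\chi_{\{t_j<0\}}-P(t_j)\big).
$$
With $Q=\sum_{|\beta|\le M}|K(x^\beta v)|$ we obtain
$$
|v(x)|\le C\rho^{-M}Q(\ell)+C\sum_{\rm small}|b_j|\,(1+|t_j|/\rho)^M .
$$
For $q=0$ there are no small jumps, and the terms involving them below are absent. For $q>0$ split the sum as $J_1+J_2$, according to whether $|t_j|\le\Lambda\rho$ or not. The number $\Lambda\ge1$ is chosen in Step 3.

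At least half of the measured directions are available at $x$. Each of $Q$, $J_1$ and $J_2^q$ exceeds eight times its mean on at most one eighth of the directions. Some available direction therefore satisfies all three bounds, and
$$
|v(x)|\le C\Big(\rho^{-M}\,\overline Q+\overline{J_1}+\big(8\,\overline{J_2^q}\,\big)^{1/q}\Big)\qquad\text{for a.e. }x\in D. \tag{8}
$$

*Step 3: integration.* Lemma 2.3 gives $\int_\Omega\overline Q\le C_\varepsilon\|Kv\|^{1/2}$.

A small jump satisfies $|b|^q\le1/4$, hence $|b|\le4^{1-1/q}|b|^q$. It contributes to $J_1$ only on a segment of length $2\Lambda\rho$. By (3),
$$
\int\overline{J_1}\,dx\le(2\Lambda)^M\,2\Lambda\rho\;4^{1-1/q}\mu(\mathbb R^2)\le C\Lambda^{M+1}4^{-1/q}\lambda^2 .
$$

Decrease $c_1$ so that $Mq\le1/2$. Then $J_2^q\le2\sum|b_j|^q(|t_j|/\rho)^{1/2}$, summed over the small jumps with $|t_j|>\Lambda\rho$. The direction of $y-x$ has gradient of length $1/|y-x|$ as a function of $y$. The area formula thus gives
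$$
8\,\overline{J_2^q}(x)\le H(x):=\frac8\varepsilon\int_{|y-x|>\Lambda\rho}\frac{d\mu(y)}{(\rho|y-x|)^{1/2}} .
$$
Since $\mu(\mathbb R^2)\le C\lambda$, we have $\|H\|_\infty\le C/(\varepsilon\sqrt\Lambda)$. Minkowski's inequality gives $\int H^6\le C\varepsilon^{-6}\lambda^2/\Lambda$. Choose $\Lambda=C\varepsilon^{-2}$ so that $H\le1/2$. Then
$$\int H^{1/q}\le2^{6-1/q}\int H^6\le C\,2^{-1/q}\varepsilon^{-4}\lambda^2.$$

Integrating (8), we arrive at
$$
\int_D|v|\le C_\varepsilon\lambda^{-M}\|Kv\|^{1/2}+C\varepsilon^{-2M-2}\,2^{-1/q}\lambda^2 .
$$
Here $2^{-1/q}\le\varepsilon^{(\log2)/c_1}$ and $\varepsilon\le1/4$. So the second term is at most $\lambda^2/16$ if $c_1$ is small, independently of $\varepsilon$. The first term is at most $\lambda^2/16$ if $c_\varepsilon$ is small. This proves (7). □

### 3.3 Convergence rate

**Theorem 3.4** (Hölder convergence)**.** *Assume (A). Let $\varepsilon\le\theta_0$, $0\le q\le c_1/\log(1/\varepsilon)$ and $\gamma=1/(2M+4)$. Then every $u\in U$ satisfies*
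$$
c\,\|u-u^\dagger\|_{L^1}\le TV^q(u)-TV^q(u^\dagger)+C_\varepsilon\|K(u-u^\dagger)\|^\gamma . \tag{9}
$$
*If $\|z-Ku^\dagger\|\le\delta$, every minimizer $u$ of (2) satisfies*
$$
\|u-u^\dagger\|_{L^1}\le C_\varepsilon\big(\delta^2/\alpha+\alpha^{\gamma/(2-\gamma)}\big).
$$
*In particular, $\alpha=\delta^{2-\gamma}$ gives an error of at most $C_\varepsilon\delta^\gamma$.*

*Proof.* We may assume that $X=TV^q(u)-TV^q(u^\dagger)$ is finite. Put $\lambda_*=\max\{X,(\|Kv\|/c_\varepsilon)^\gamma\}$. We claim that
$$\|v\|_{L^1}\le C\lambda_*\qquad\text{and}\qquad-X\le C\lambda_* .$$
This is trivial if $\lambda_*>2$. Otherwise, note that $E(2)=0$, because $A_2$ does not meet $\Omega$. By Lemma 3.3 and induction, $E(\lambda)\le\lambda^2$ and $\|v\|_{L^1}\le C\lambda$ for all $\lambda\in\{2,1,\frac12,\dots\}$ with $\lambda\ge\lambda_*$. For these $\lambda$, (4) gives $-X\le C\lambda$. The claim follows.

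If $X\ge0$, the first bound of the claim gives (9). If $X<0$, then $\lambda_*=(\|Kv\|/c_\varepsilon)^\gamma$, and the sum of the two bounds gives (9).

For a minimizer put $t=\|Kv\|$. Comparison with $u^\dagger$ and the inequality $\|Ku-z\|^2\ge t^2/2-\delta^2$ give $\alpha X+t^2/4\le\delta^2$. By (9) and Young's inequality,
$$c\alpha\|v\|_{L^1}\le\delta^2+C_\varepsilon\alpha t^\gamma-t^2/4\le\delta^2+C_\varepsilon\alpha^{2/(2-\gamma)}.\qquad\square$$

The constants are uniform in $q$. Letting $q$ tend to zero with $\delta$ therefore gives the Hölder rate for every $\varepsilon\le\theta_0$, without knowledge of $c_1$.

## 4 Logarithmic convergence for large q

In this section the image is also assumed to have an asymmetric tip.

**(B)** At some vertex in $\Omega$ exactly two edges meet. They are straight near the vertex and leave it on the same side of the vertical, with slopes $s_1<s_2$ such that $s_1+s_2\ne0$. The two adjacent grey values lie in $(-1,1)$.

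For example, let $u^\dagger=\sum_ka_k\chi_{P_k}$ with finitely many disjoint closed simple polygons $P_k\subset\Omega$ and $0<|a_k|<1$. Then (A) and (B) hold for all but finitely many rotations of the image: take the leftmost vertex.

### 4.1 Cancelling a slab by faint layers

Let $\mathcal G$ be the space of real functions $\psi\in C^\infty(\mathbb R)$ with
$$\|\psi\|_{\mathcal G}=\sum_{k\ge0}\|\psi^{(k)}\|_\infty/(k!)^2<\infty.$$
By the Leibniz rule this norm is submultiplicative. All cutoff functions below are taken in the Gevrey class of order $3/2$. They belong to $\mathcal G$, and their Fourier transforms are $O(e^{-c\sqrt{|t|}})$ on horizontal strips of the complex plane.

A *profile* is a function $\psi$ supported in $[-1,1]$ with $\|\psi\|_{\mathcal G}\le1$. Fix a cutoff $\zeta$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\zeta(\cdot-i)=1$. If $g$ is entire and real on $\mathbb R$, Cauchy's estimates give
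$$
\|g\zeta\|_{\mathcal G}\le C\sup\{|g(t)|:t\in\mathbb C,\ |t|\le2\}. \tag{10}
$$

We use two kinds of objects.

- The *slab* $S(\psi,\varphi)$ equals $\operatorname{sign}\psi(x_1)$ between the graphs of $\varphi$ and $\varphi+\psi$, and zero elsewhere.
- The *layer* $F(\psi,y)$ is the measure $\psi(x_1)\,dx_1$ on the line $x_2=y$.

A *similarity* is a map $Tw=w((\cdot-\mathbf z)/r)$ with *centre* $\mathbf z\in\mathbb R^2$ and $0<r\le1$, applied to layers in the sense of distributions. We write $w\equiv w'$ if $\hat w=\hat w'$ on $\mathcal C$. Similarities preserve this relation.

**Lemma 4.1.** *Let $B\ge1$ and $0<\eta\le1/4$. There is $C_*=C_*(B,\eta)$ such that the following holds if $q\le1$ and $q\log(1/\varepsilon)\ge C_*$. There is $\kappa=\kappa(B,\eta,\varepsilon)>0$ such that, whenever $\|\psi\|_{\mathcal G},\|\varphi\|_{\mathcal G}\le B$ and $\operatorname{supp}\psi\subset[-B,B]$,*
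$$
S(\psi,\varphi)-F(\psi,0)\equiv\sum_iA_i\,T_iF(\psi_i,0)
$$
*for some profiles $\psi_i$, similarities $T_i$ with centres $\mathbf z_i$, and numbers $A_i>0$ satisfying*
$$
\sum_iA_i^q\le\eta,\qquad\sum_iA_i\,e^{\kappa\sqrt{|\mathbf z_i|}}\le2\eta . \tag{11}
$$

*Proof.* In this proof constants depend only on $B$. Put $L=\log(1/\varepsilon)$. Taking $C_*$ large ensures that $L$ is large and $q\ge1/L$.

*Step 1: finitely many layers.* Let $N=\lceil\sqrt L\,\rceil$, and choose the heights
$$y_0=0,\qquad y_k=\varepsilon^{-\frac12+\frac1{4\sqrt k}}\quad(1\le k\le N).$$
For $1\le k<N$ we have $y_{k+1}/y_k\ge\exp(L/(8N^{3/2}))\ge2$. Let $p_0,\dots,p_N$ be the Lagrange polynomials of these nodes. Put $\varphi_\tau=\varphi+\tau\psi$ and
$$g_k=\psi\int_0^1p_k(\varphi_\tau)\,d\tau,\qquad\text{so that}\qquad\sum_{k=0}^Ng_k=\psi .$$
For $k\ge1$, submultiplicativity and the lacunarity of the nodes give
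$$
\|g_k\|_{\mathcal G}\le\frac{C}{y_k}\prod_{1\le i\le N,\ i\ne k}\frac{y_i+2B}{|y_k-y_i|}
\le\frac C{y_k}\prod_{1\le i<k}\frac{y_i}{y_k}\le C\varepsilon^{\sqrt k/4}.
$$
In the last step the exponent of $\varepsilon$ is $\frac12+\frac14(\sum_{i<k}i^{-1/2}-\sqrt k)$, and we used $\sum_{i<k}i^{-1/2}\ge2\sqrt k-2$.

Define the remainder $R=S(\psi,\varphi)-\sum_{k=0}^NF(g_k,y_k)$. Then
$$S(\psi,\varphi)-F(\psi,0)=\sum_{k=1}^N\big(F(g_k,y_k)-F(g_k,0)\big)+R .$$
The translates of $\zeta$ split each $g_k$ into a bounded number of translated profiles with coefficient $C\varepsilon^{\sqrt k/4}$. These terms contribute at most $C\sum_{k\ge1}e^{-qL\sqrt k/4}$ to $\sum A_i^q$. This is at most $\eta/2$ if $C_*$ is large.

*Step 2: the remainder is nearly invisible.* We claim that
$$
|\hat R(\xi)|\le C\exp\big(-cL^{3/2}-c|\xi_1|^{1/2}\big)\qquad\text{if }|\xi_2|\le16\varepsilon\max(1,|\xi_1|). \tag{12}
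$$
We have
$$
\hat R(\xi)=\int_0^1\!\!\int\psi(t)e^{-i\xi_1t}\Big[e^{-i\xi_2\varphi_\tau(t)}-\sum_kp_k(\varphi_\tau(t))\,e^{-i\xi_2y_k}\Big]dt\,d\tau .
$$
The bracket is an interpolation error, bounded by $\prod_{k=0}^N|\xi_2||\varphi_\tau-y_k|$. For $|\xi_1|\le\varepsilon^{-1/4}$ this gives
$$
|\hat R(\xi)|\le C(32\varepsilon^{1/4})^{N+1}\le Ce^{-L^{3/2}/5}. \tag{13}
$$

Next we bound the $n$-th derivative of $\psi e^{-i\xi_2\varphi_\tau}$ at a point, for $n\ge1$. We may replace $\psi$ and $\varphi_\tau$ by their Taylor polynomials of degree $n$ at that point. Their coefficients of order $k\ge1$ are at most $2B\,k!\le2Bn^{k-1}$. On the complex circle of radius $r=n/(2n^2+|\xi_2|)\le1/(2n)$, these polynomials differ from their constant terms by at most $4Br$. Cauchy's estimate bounds the derivative by
$$C\,n!\,r^{-n}e^{4Br|\xi_2|}\le C\big(e^{4B}(2n^2+|\xi_2|)\big)^n .$$
Integrate by parts $n=\lfloor c|\xi_1|^{1/2}\rfloor$ times. For small $c$ and $\varepsilon$, the transform of the slab is then at most $C2^{-n}$ in the region of (12). The same argument without the phase applies to the layers, since $\sum_k\|g_k\|_{\mathcal G}\le C$. Thus
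$$
|\hat R(\xi)|\le Ce^{-c|\xi_1|^{1/2}}. \tag{14}
$$
For $|\xi_1|\le\varepsilon^{-1/4}$, the geometric mean of (13) and (14) gives (12). For larger $|\xi_1|$ we have $|\xi_1|^{1/2}\ge L^{3/2}$, and (14) suffices.

*Step 3: exact cancellation of the remainder.* Let $\omega$ be an even cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\omega_0=\omega$ and $\omega_n=\omega(2^{-n}\cdot)-\omega(2^{1-n}\cdot)$ for $n\ge1$. With $h_n=1/(2^{n+2}\varepsilon)$, define real Schwartz functions $R_n$ by
$$\hat R_n(\xi)=\hat R(\xi)\,\omega_n(\xi_1)\,\omega(h_n\xi_2).$$
The support of $\hat R_n$ lies in the region of (12). If $\xi\in\mathcal C$ and $\omega_n(\xi_1)\ne0$, then $|h_n\xi_2|\le1$. Hence $\sum_n\hat R_n=\hat R$ on $\mathcal C$. By Poisson summation in $x_2$,
$$R_n\equiv\sum_{j\in\mathbb Z}F\big(h_nR_n(\cdot,jh_n),\,jh_n\big),$$
because the aliased copies of $\hat R_n$ vanish for $|h_n\xi_2|\le1$.

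Split each of these layers by the functions $\zeta(2^nx_1-i)$. The piece with indices $(n,i,j)$ is the image of $F(g\zeta,0)$ under the similarity with scale $2^{-n}$ and centre $(2^{-n}i,jh_n)$, where
$$g(t)=\frac1{4\varepsilon}R_n\big(2^{-n}(t+i),\,jh_n\big).$$

We bound this entire function on $|t|\le2$ in two ways. Fourier inversion and (12) give
$$|g|\le C4^n\exp(-cL^{3/2}-c2^{n/2}).$$
On the other hand, $R$ has total variation at most $C$ and is supported in $|x_1|\le B$, $|x_2|\le\varepsilon^{-1/2}$. Writing $R_n$ as a convolution of $R$ with the inverse transforms of the cutoffs gives
$$|g|\le C4^n\exp\big(-c\sqrt{|i|+|j|}\big)\qquad\text{if }|i|+|j|\ge C2^n.$$
Use the geometric mean of the two bounds where both apply, and the first bound elsewhere. By (10), $g\zeta$ is a profile multiplied by
$$A_{n,i,j}=C\exp\Big(-c\big(L^{3/2}+2^{n/2}+\sqrt{|i|+|j|}\,\big)\Big).$$
Since $q\ge1/L$, for large $L$ we obtain
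$$\sum A_{n,i,j}^q\le Cq^{-5}e^{-cqL^{3/2}}\le CL^5e^{-c\sqrt L}\le\eta/2 .$$

This proves the first inequality in (11), which implies $\sum A_i\le\eta$. In particular, all series of layers converge in total variation. The coefficients and centres do not depend on $\psi$, $\varphi$ or $q$, and the centres in Step 3 have length at most $(|i|+|j|)/\varepsilon$. Dominated convergence gives the second inequality in (11) for small $\kappa$. □

### 4.2 An almost invisible competitor

Layers are measures and are not admissible images. We replace each layer by a slab, and cancel the resulting error by applying Lemma 4.1 again.

**Lemma 4.2.** *Assume (A) and (B). There is $C_1$, depending only on $u^\dagger$, such that the following holds if $q\le1$ and $q\log(1/\varepsilon)\ge C_1$. For every sufficiently small $\delta>0$ there is $\tilde u\in U$ with*
$$\|K(\tilde u-u^\dagger)\|\le\delta,\qquad TV^q(\tilde u)\le TV^q(u^\dagger)-c_\varepsilon\big(\log(1/\delta)\big)^{-2}.$$

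*Proof.* After a translation and possibly a reflection in the vertical axis, $u^\dagger=u_0+a_0\chi_W$ near the origin, where $W=\{x_1>0,\ s_1x_1<x_2<s_2x_1\}$.

*Step 1: shortening the tip.* Let $h$ be a cutoff with $h(0)=1$ and $h=0$ on $[1,\infty)$. The length
$$\sum_{i=1,2}\int_0^1\sqrt{1+(s_i+\tau h')^2}\,dt$$
has derivative $-\sum_is_i/\sqrt{1+s_i^2}$ at $\tau=0$. This is nonzero because $s_1+s_2\ne0$. Fix $\tau\ne0$ for which the length is smaller than at $\tau=0$, by an amount $2\Delta>0$.

Let $\vartheta$ be a Gevrey function that increases from $0$ to $1$ on $[1,2]$ and is constant on either side. For small $\sigma>0$ put
$$\psi(t)=(s_2-s_1)\,t\,\vartheta(t/\sigma),\qquad\varphi_1(t)=s_1t+\tau h(t),\qquad\varphi_2(t)=s_2t-\psi(t),$$
and $w_0=S(\psi,\varphi_1)-S(\psi,\varphi_2)$. Then $\chi_W+w_0$ is the indicator of
$$\{x_1>0,\ s_1x_1<x_2<\varphi_2\}\ \cup\ \{\varphi_1<x_2<\varphi_1+\psi\}.$$
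The first piece has diameter and perimeter $O(\sigma)$. It is disjoint from the second, since $\tau h(0)\ne0$. For $x_1\ge2\sigma$ the second piece is bounded by the curves $s_ix_1+\tau h$, and the rest of its boundary has length $O(\sigma)$. Fix $\sigma$ so that the total boundary is shorter than that of $W$ by at least $\Delta$.

Since $\varphi_1=\varphi_2$ on $[1,\infty)$, we may cut off $\psi$ there without changing $w_0$. We then cut off $\varphi_1,\varphi_2$ outside the support of $\psi$. These functions now satisfy the hypotheses of Lemma 4.1, with $B$ depending only on $s_1,s_2$.

*Step 2: cancelling the data.* Let $\eta\le1/4$, to be fixed in Step 3, and let $C_1=C_*(B,\eta)$. Apply Lemma 4.1 to both slabs of $w_0$. The two terms $F(\psi,0)$ cancel, so $w_0$ is equivalent to the sum of two series of layers, each satisfying (11).

For any profile $\psi'$, the same lemma gives
$$F(\psi',0)\equiv S(\psi',0)+\sum_iA_iT_iF(-\psi_i,0).$$
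Substitute this for every layer, and repeat. At each substitution the coefficients multiply. The length of the centre of a composition of similarities is at most the sum of the lengths of their centres, and the weight $e^{\kappa\sqrt{\,\cdot\,}}$ is submultiplicative.

The layers left after $n$ rounds have total variation $O(\eta^n)$. In the limit we obtain
$$
w_0\equiv\sum_kA'_k\,T'_kS(\psi'_k,0),\qquad\sum_k(A'_k)^q\le4\eta,\qquad\sum_kA'_k\,e^{\kappa\sqrt{|\mathbf z'_k|}}\le8\eta,
$$
with profiles $\psi'_k$ and similarities $T'_k$ with centres $\mathbf z'_k$.

*Step 3: truncation.* For large $Z$ split this series as $w_1+w_2$, where $w_1$ contains the terms with $|\mathbf z'_k|\le Z$. Each $T'_kS(\psi'_k,0)$ is bounded by $1$, is supported within distance $2$ of its centre, and has $TV^q$ at most $5$. By subadditivity and lower semicontinuity,
$$TV^q(w_1)\le20\eta,\qquad\|w_1\|_\infty\le8\eta,\qquad\|w_2\|_{L^1}+\|w_2\|_{L^2}\le Ce^{-\kappa\sqrt Z}.$$

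Put $r=c/Z$ and $\tilde u=u^\dagger+a_0(w_0-w_1)(\cdot/r)$. For small $c$, the perturbation is supported in the part of $\Omega$ where $u^\dagger=u_0+a_0\chi_W$. Fix $\eta$ so that $20\eta\le\Delta/2$ and so that $u_0$ and $u_0+a_0$ have distance at least $16\eta$ from $\pm1$. Then $\tilde u\in U$, and
$$TV^q(\tilde u)\le TV^q(u^\dagger)-|a_0|^q\,r\,(\Delta-20\eta)\le TV^q(u^\dagger)-c/Z .$$

Since $w_0-w_1\equiv w_2$, formula (1) gives $\|K(\tilde u-u^\dagger)\|\le Ce^{-\kappa\sqrt Z}$. Choose $Z=(2\kappa^{-1}\log(1/\delta))^2$. □

**Theorem 4.3** (Logarithmic lower bound)**.** *Assume (A) and (B), and let $C_1/\log(1/\varepsilon)\le q\le1$ with $\varepsilon<1$.*

1. *For every sufficiently small $\delta$ there are data $z$ with $\|z-Ku^\dagger\|\le\delta$ such that, for every $\alpha>0$, every minimizer $u$ of (2) satisfies $\|u-u^\dagger\|_{L^1}\ge c_\varepsilon(\log(1/\delta))^{-4}$.*
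2. *For the exact data $z=Ku^\dagger$ and every sufficiently small $\alpha$, every minimizer satisfies $\|u-u^\dagger\|_{L^1}\ge c_\varepsilon(\log(1/\alpha))^{-4}$.*

*Proof.* For the first claim take $z=K\tilde u$, with $\tilde u$ from Lemma 4.2. Every minimizer has $TV^q(u)\le TV^q(\tilde u)$, and (5) gives the bound.

For the second claim apply Lemma 4.2 with $\delta=\alpha$. Comparison with $\tilde u$ gives $TV^q(u)\le TV^q(\tilde u)+\alpha/2$, and (5) applies again. □

### 4.3 The critical aperture

Let $\varepsilon_*(q)$ be the infimum of all $\varepsilon$ for which some choice of $\alpha$ makes the $L^1$-error of the minimizers $O(\delta^{\gamma'})$ for some $\gamma'>0$, uniformly over the data with $\|z-Ku^\dagger\|\le\delta$. Theorems 3.4 and 4.3 immediately give the following law.

**Theorem 4.4** (Critical aperture)**.** *Assume (A) and (B). For $0<q\le c_1/\log(1/\theta_0)$,*
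$$e^{-C_1/q}\le\varepsilon_*(q)\le e^{-c_1/q}.$$

## 5 Conclusion

For images satisfying (A) and (B), the product $q\log(1/\varepsilon)$ decides whether TV$^q$-regularization of narrow-angle data converges at a Hölder rate or at best logarithmically. The advantage of nonconvexity observed in [12] thus has a quantitative form: the aperture that the model requires shrinks exponentially in $1/q$. At the two ends of the family, convex total variation fails below a fixed aperture, while the Potts model has a Hölder rate at arbitrarily small apertures.

Several questions are not settled here. The constants $c_1$ and $C_1$ do not match, and the exponent $\gamma$ has not been optimized. Assumption (A) excludes edges with a vertical tangent, and hence smooth closed contours. Finally, the theorems concern global minimizers of the isotropic function-space model. They do not cover the anisotropy of a pixel grid or the stationary points computed by local solvers.
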